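# Quantum Spectral Problems Without an Eigenbasis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for lists apply to the eigenvalues of a Hamiltonian once its eigenvectors can be prepared on demand. We show that this ability is not needed. Every problem that depends only on the spectrum of a black-box unitary has the same query complexity as its diagonal case. For a block-encoded $n\times n$ Hamiltonian, any $T$-query algorithm for lists can be run on the eigenvalues, rounded to precision $\varepsilon$, with $O(T/\varepsilon)$ queries. A version for padded lists is also time-efficient. In particular, estimating the $k$ lowest energies with multiplicity takes $\Theta(\sqrt{nk}/\varepsilon)$ queries, with no eigenbasis, guiding state or spectral gap. This answers a question of Gao, Ji and Wang. Given a gap $\varepsilon$, preparing the Slater determinant of the $k$ lowest eigenvectors takes $\Theta(\sqrt{k(n-k)}/\varepsilon)$ queries. Both tasks have circuits with $\widetilde O(\sqrt{nk}/\varepsilon)$ gates on $\widetilde O(k)$ qubits, without QRAM.

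## 1. Introduction

A quantum computer finds the least of $n$ numbers with $O(\sqrt n)$ queries [DH96], and the least $k$ with $O(\sqrt{nk})$ queries [DHHM06]. Phase estimation lets one aim these algorithms at the eigenvalues of a Hamiltonian. For $k=1$ nothing more is required: phase estimation on the maximally mixed state samples an eigenvalue, and amplitude amplification does the rest [vAGGdW20, KGM+23]. For general $k$, Gao, Ji and Wang [GJW24] obtained $\widetilde O(\sqrt{nk}/\varepsilon)$ queries, given an oracle that prepares the $j$-th eigenvector from the index $j$. They asked whether this oracle can be dropped.

The oracle gives the eigenvectors names, and their algorithm hides the names it has already found. Without names, there is no evident way to hide an eigenvector. It is not even clear how to tell two eigenvectors of nearly equal energy from one eigenvector sampled twice. Every algorithm that returns to an entry of its list meets the same obstacle, so the question is a general one:

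> *How much harder does a problem about eigenvalues become when the eigenbasis is unknown?*

When the input consists of copies of a density matrix, an unknown eigenbasis makes spectrum estimation almost quadratically more expensive (see [BST26]). We prove that under query access it costs nothing, whatever the problem.

### 1.1. Spectral Problems

A problem is *spectral* if its promise and its valid outputs depend only on the multiset of eigenvalues of the input. Let $H$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $\varphi_1,\dots,\varphi_n$. We focus on one spectral problem and on its counterpart for states.

**The $k$-ground energy problem.** Output $\tilde\lambda_1,\dots,\tilde\lambda_k$ with $|\tilde\lambda_j-\lambda_j|\le\varepsilon$ for all $j\le k$.

**The $k$-ground state problem.** Given $k<n$ and $\mu$ with $\lambda_k\le\mu-\varepsilon$ and $\lambda_{k+1}\ge\mu+\varepsilon$, prepare the Slater determinant $\Phi_k=\varphi_1\wedge\dots\wedge\varphi_k$. This state holds each low eigenvector exactly once, so it replaces the index set that one would output in a known basis.

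**Table 1.** Query bounds at constant error.

| Task | Needs eigenbasis | Queries |
|---|---|---|
| Ground energy [JW26, Bae26] | no | $O(\sqrt n/\varepsilon)$ |
| $k$-ground energy [GJW24] | yes | $\widetilde O(\sqrt{nk}/\varepsilon)$ |
| $k$-ground state, derived from [BBC+26] | no | $\widetilde O(k^{3/2}\sqrt n/\varepsilon)$ |
| $k$-ground energy, this paper | no | $\Theta(\sqrt{nk}/\varepsilon)$ |
| $k$-ground state, this paper | no | $\Theta(\sqrt{k(n-k)}/\varepsilon)$ |

The first row uses a maximally entangled guiding state. For the third, [BBC+26] prepares $\Phi_k$ from $O(k^2)$ copies of the maximally mixed state on the low-energy space, and each copy costs $\widetilde O(\sqrt{n/k}/\varepsilon)$ queries.

Other work estimates the set of eigenphases without multiplicities [HKOT23], or finds multiplicities from suitable guiding states [DLYZ25]. One could also count eigenvalues below many thresholds, and multidimensional amplitude estimation [vA21] could plausibly merge these counts at logarithmic cost. That route gives neither eigenstates nor a general simulation.

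The closest structural result is due to She and Yuen [SY23]. They showed that the acceptance probability of a tester for a spectral property can be made a symmetric polynomial in the eigenvalues. Their reduction yields lower bounds, whereas ours yields algorithms.

### 1.2. Main Results

**Theorem 1.1** (Informal version of Theorems 3.1, 4.1 and 5.3).

- *Exact equivalence.* Every spectral problem has the same query complexity on all unitaries as on diagonal ones. For block-encodings the two differ by a factor of at most 4.
- *Simulation without logarithms.* Any $T$-query algorithm for lists of length $n$ can be run, with constant error and $O(T/\varepsilon)$ queries, on a list that contains each eigenvalue of $H$ once, rounded to precision $\varepsilon$.
- *Time-efficient simulation.* If the list may be padded with blanks, the simulation needs only $\widetilde O(T/\varepsilon)$ additional gates, counting quantum random access gates. It has no preprocessing.

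The first two statements bound only queries. Blanks are harmless for problems such as minimum finding, counting and element distinctness.

### 1.3. Techniques

The totally antisymmetric state of $n$ registers of dimension $n$ looks the same in every orthonormal basis. We can therefore prepare it without queries and regard it as holding the $n$ eigenvectors in a uniformly random order. The register positions then serve as names. Hillery and Bužek [HB01] used this invariance to extract eigenstates of unknown qubit and qutrit gates. We use it as a memory that is addressed in superposition.

Repeated queries to a position must return the same estimate. Each register therefore keeps its own workspace, and a query computes, reads and uncomputes the estimate there, as in Zhandry's compressed oracle [Zha19]. To avoid logarithms, we make the rounding depend smoothly on the eigenvalue and implement it through a transducer [BY23, BJY24].

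For time efficiency we cannot store $n$ registers. We start instead from $n$ fermionic modes that are all occupied, another basis-independent state, and record only the deviation from it. A change of coordinates reveals this state to be a hash table of the eigenvectors. In Haar wavelet coordinates, one row of the table can be opened in polylogarithmic time.

### 1.4. Applications

**Low energies and low eigenstates.** The simulation gives the upper bounds in the last two rows of Table 1, and we prove matching lower bounds. In particular, the whole spectrum with multiplicities costs $\Theta(n/\varepsilon)$ queries. The state $\Phi_k$ is the ground state of $k$ free fermions with one-particle Hamiltonian $H$. Measuring it samples the determinantal point process of the low-energy projector.

**Small circuits.** For these two tasks we also remove the random access gates. We run Grover's algorithm on all eigenvectors at once, at an angle so small that only $O(k)$ particles are displaced on average. The circuits have $\widetilde O(k)$ qubits and depth $\widetilde O(\sqrt{n/k}/\varepsilon)$.

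**Degeneracy.** A repeated eigenvalue can be told apart from an $\varepsilon$-separated spectrum with $O(n^{2/3}/\varepsilon)$ queries.

## 2. Preliminaries

### 2.1. Notations

Throughout, $n\ge2$ is a power of two, $\|H\|\le1$, $0<\varepsilon\le1/4$ and $0<\delta<1/2$. In upper bounds we may assume that $1/\varepsilon$ is an integer. Put $\mathbb G=\varepsilon\mathbb Z\cap[-1,1]$.

A *block-encoding* of $H$ is a unitary $U$ with $(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)=H$, where $a\ge1$. A query is a controlled call to $U$ or $U^\dagger$, and it counts as one gate. A query to a list $y$ is $|i,b\rangle\mapsto|i,b\oplus y_i\rangle$. The notation $\widetilde O$ hides polynomials in $a$ and in the logarithms of $n$, $T$, $1/\varepsilon$ and $1/\delta$.

We write
$$\psi_1\wedge\dots\wedge\psi_m=\frac1{\sqrt{m!}}\sum_{\pi}\operatorname{sgn}(\pi)\,\psi_{\pi(1)}\otimes\dots\otimes\psi_{\pi(m)}.$$
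Two orthonormal bases of the same space have the same wedge product, up to a phase. If $\psi_j$ and $\psi_j'$ lie in the $j$-th of $m$ mutually orthogonal subspaces, then
$$\langle\psi_1\wedge\dots\wedge\psi_m,\ \psi_1'\wedge\dots\wedge\psi_m'\rangle=\prod_j\langle\psi_j,\psi_j'\rangle.\tag{1}$$
We also use that sorting two real vectors does not increase their $\ell_\infty$ distance.

### 2.2. Known Quantum Subroutines

Write $\lambda_j=\cos\theta_j$, and let $\hat\varphi_j$ be $\varphi_j$ with zero ancillas attached.

**Fact 2.1** (Qubitization [LC19]). Two queries and one more ancilla implement a controlled unitary $W$ with mutually orthogonal invariant subspaces $\mathcal V_j\ni\hat\varphi_j$. The eigenvalues of $W$ on $\mathcal V_j$ lie in $\{e^{\pm i\theta_j}\}$.

**Fact 2.2** (Phase estimation with the median trick). For every $\eta>0$ there is a circuit $E$ with $O(\log(1/\eta)/\varepsilon)$ controlled calls to $W$ and a workspace $\mathcal K$ of polylogarithmically many qubits. It preserves each $\mathcal V_j\otimes\mathcal K$. On input $\hat\varphi_j|0\rangle$, its output measurement $\{M_\nu\}_{\nu\in\mathbb G}$ satisfies $|\nu-\lambda_j|\le\varepsilon$ except with probability $\eta$.

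**Fact 2.3** (Hamiltonian simulation [LC19, GSLW19]). Given a block-encoding of $A/\alpha$ with $A$ Hermitian, one can implement $e^{itA}$ to error $\eta$ with $O(\alpha|t|+\log(1/\eta))$ calls. The number of other gates per call is linear in the number of ancillas.

**Fact 2.4** ($k$-minimum finding [DHHM06]). The positions and values of $k$ smallest entries in a list of length $n$ can be found with $O(\sqrt{nk})$ queries, with any fixed error probability.

**Fact 2.5** (Antisymmetrization [BKS+18]). For $b$-bit labels with an efficiently computable order, the map $|x_1,\dots,x_m\rangle\mapsto|x_1\rangle\wedge\dots\wedge|x_m\rangle$ on strictly increasing lists can be implemented to error $\eta$, leaving a fixed auxiliary state. The depth is $\operatorname{poly}(b,\log(m/\eta))$ and the size is $m\cdot\operatorname{poly}(b,\log(m/\eta))$.

The circuit in [BKS+18] postselects on $m$ random seeds being distinct. With seeds of $O(\log(m/\eta))$ bits, that step can be omitted.

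## 3. The Singlet Memory

Let $\Omega=|1\rangle\wedge\dots\wedge|n\rangle$. For every orthonormal basis $\varphi_1,\dots,\varphi_n$, up to a global phase,
$$\Omega=\frac1{\sqrt{n!}}\sum_\pi\operatorname{sgn}(\pi)\,\varphi_{\pi(1)}\otimes\dots\otimes\varphi_{\pi(n)}.\tag{2}$$
We call its registers *cells*. One call to an operation suffices to apply it to the cell named by a quantum index: swap that cell into a fixed position, make the call, and swap it back.

**Theorem 3.1** (Exact Equivalence). Suppose an algorithm $\mathcal A$ solves a spectral problem with $T$ queries and error $\delta$.

1. If $\mathcal A$ does so on diagonal unitaries, then the problem can be solved on all unitaries with $T$ queries and error $\delta$. Inverse or controlled queries are used only where $\mathcal A$ uses them.
2. If $\mathcal A$ does so on block-encodings of diagonal Hamiltonians, then the problem can be solved on all block-encodings with $4T$ queries and error $\delta$.

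*Proof.* (1) Let $V\varphi_j=z_j\varphi_j$. Prepare $\Omega$ and run $\mathcal A$. Answer a query with index $i$ by applying $V$ to cell $i$, inverted or controlled as required. The terms of (2) are orthogonal, and each is an eigenvector of these operations. On the term $\pi$, a query acts as $\operatorname{diag}(z_{\pi(1)},\dots,z_{\pi(n)})$. The output is therefore that of $\mathcal A$ on this diagonal unitary, for a uniformly random $\pi$.

(2) Attach zero ancillas to each cell, and let $W_i$ denote $W$ acting on cell $i$. Answer a query with index $i$ by
$$|+\rangle\langle+|\otimes W_i+|-\rangle\langle-|\otimes W_i^\dagger,$$
where the first factor is one block-encoding ancilla of $\mathcal A$. This costs four queries. The $W_i$ commute with each other and with every step of the run, so we may imagine measuring them at the start. By (2), the outcomes are $e^{\pm i\theta_{\pi(1)}},\dots,e^{\pm i\theta_{\pi(n)}}$ for some permutation $\pi$. Given these outcomes, the query with index $i$ is a Pauli-$X$ rotation whose top-left entry is $\cos\theta_{\pi(i)}$. Thus $\mathcal A$ sees a fixed block-encoding of $\operatorname{diag}(\lambda_{\pi(1)},\dots,\lambda_{\pi(n)})$. ∎

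On diagonal inputs, the eigenbasis oracle of [GJW24] is a fixed gate. Theorem 3.1 therefore shows that this oracle saves at most a constant factor on any spectral problem.

## 4. Simulating List Algorithms Without Logarithmic Factors

**Theorem 4.1** (Query Simulation). Let $\mathcal A$ make $T\ge1$ queries to a list in $\mathbb G^n$. There is an algorithm with $O(T/(\varepsilon\delta^2))$ queries to $U$ whose output is within total variation distance $\delta$ of the output of $\mathcal A$ on
$$y=(\tilde\lambda_{\pi(1)},\dots,\tilde\lambda_{\pi(n)}).$$
Here $\pi$ is a uniformly random permutation, the $\tilde\lambda_j\in\mathbb G$ are independent, and $|\tilde\lambda_j-\lambda_j|<\varepsilon$ with certainty.

Let $W=\sum_\theta e^{i\theta}P_\theta$ be a spectral decomposition. For a $2\pi$-periodic matrix-valued function $F$, put $F[W]=\sum_\theta P_\theta\otimes F(\theta)$. The following lemma lets us treat $F[W]$ as an exact gate.

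**Lemma 4.2** (Smooth Substitution). Let $F$ be unitary-valued and twice continuously differentiable, with $\|F''\|_\infty\le D^2$ for some $D\ge1$. Suppose a unitary circuit with a fixed input makes $T\ge1$ controlled calls to $F[W]$ and ends in the state $\tau_W$. Then a single algorithm prepares $\tau_W$ to error $\delta$, for every unitary $W$, with $O(TD/\delta^2)$ controlled calls to $W^{\pm1}$.

*Proof.* See Appendix A. ∎

The lemma combines Peller's dyadic argument for operator Lipschitz functions [Pel85] with the adversary bound for unitary oracles [Bel15, BY23, BJY24]. Related exact transducers, including one for phase estimation, are discussed in [dHJ26].

*Proof of Theorem 4.1.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. For $\lambda=\nu+s\varepsilon$ with $\nu,\nu+\varepsilon\in\mathbb G$ and $s\in[0,1]$, define
$$\rho(\lambda)=\cos\!\big(\tfrac\pi2\chi(s)\big)|\nu\rangle+\sin\!\big(\tfrac\pi2\chi(s)\big)|\nu+\varepsilon\rangle .$$
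This unit vector is supported on values at distance less than $\varepsilon$ from $\lambda$. It is smooth in $\lambda$, with $\|\rho'\|=O(1/\varepsilon)$ and $\|\rho''\|=O(1/\varepsilon^2)$. Add a basis vector $|\bot\rangle$ and set
$$F(\theta)=I-\big(|\bot\rangle-\rho(\cos\theta)\big)\big(|\bot\rangle-\rho(\cos\theta)\big)^\dagger .$$
This reflection exchanges $|\bot\rangle$ and $\rho(\cos\theta)$, and $\|F''\|_\infty=O(1/\varepsilon^2)$. Since $F$ is even, Fact 2.1 gives
$$F[W]\,(\hat\varphi_j\otimes|\bot\rangle)=\hat\varphi_j\otimes\rho(\lambda_j).$$

Prepare $\Omega$, and give each cell zero ancillas and a value register in the state $|\bot\rangle$. Run $\mathcal A$ with its measurements deferred. To answer a query with index $i$, apply $F[W]$ to cell $i$, add its value register to the answer register, and apply $F[W]$ again.

Let $\mathbf F=F[W]^{\otimes n}$, and let $\mathsf{Read}$ be the middle step. Since $F[W]^2=I$, the simulated query equals $\mathbf F\cdot\mathsf{Read}\cdot\mathbf F$. The copies of $\mathbf F$ between consecutive queries cancel, and the last copy does not affect the output. So $\mathcal A$ behaves as if it used $\mathsf{Read}$ on the memory state
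$$\frac1{\sqrt{n!}}\sum_\pi\operatorname{sgn}(\pi)\bigotimes_{i=1}^n\big(\hat\varphi_{\pi(i)}\otimes\rho(\lambda_{\pi(i)})\big).$$
Measuring all value registers commutes with $\mathsf{Read}$ and produces the list $y$ of the statement. The circuit makes $2T$ calls to $F[W]$, and Lemma 4.2 completes the proof. ∎

## 5. Simulating List Algorithms Time-Efficiently

### 5.1. Fermionic Memory

A *particle* carries a location from a finite set $\mathcal L$ and a copy of all the registers on which $E$ acts. Let $X$ be the set of basis labels of those registers. Let $X_0\subseteq X$ consist of the $n$ labels whose ancillas and workspace are zero. The vectors $\phi_j=\hat\varphi_j|0\rangle$ form an orthonormal basis of $\mathbb C^{X_0}$. The subspaces $\mathcal H_j=\mathbb C^{\mathcal L}\otimes\mathcal V_j\otimes\mathcal K$ are mutually orthogonal.

A *mode* is an element of $\mathcal L\times X$. Fix an order on the modes. For a set $S$ of modes, $|S\rangle$ is their wedge product in increasing order. The operator $c_m$ deletes $m$ from $S$ with sign $(-1)^{|\{m'\in S:\,m'<m\}|}$, and gives zero if $m\notin S$.

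We use the standard rules of second quantization:

- A one-particle unitary $V$ acts on all particles as $\Gamma(V)$, and $\Gamma(VV')=\Gamma(V)\Gamma(V')$.
- For anti-Hermitian $A$, we have $\Gamma(e^A)=\exp\big(\sum_{m,m'}A_{mm'}c_m^\dagger c_{m'}\big)$.
- A one-particle projector $Q$ has the number operator $N(Q)=\sum_{m,m'} Q_{mm'}c_m^\dagger c_{m'}\ge0$. Commuting projectors have commuting number operators.

Let $N_v$ count the particles at location $v$. Two locations are special: the *reservoir* $o$ and the *workbench* $w$. We write $E_w$ for $E$ controlled on the location being $w$. The memory starts with a full reservoir, $S_0=\{o\}\times X_0$. Up to a phase,
$$|S_0\rangle=(|o\rangle\phi_1)\wedge\dots\wedge(|o\rangle\phi_n).\tag{3}$$

**Lemma 5.1** (Independence). Let $\psi_j\in\mathcal H_j$ be unit vectors, and let $\{Q_c\}$ be a one-particle projective measurement that preserves every $\mathcal H_j$. Measuring all $N(Q_c)$ on $\psi_1\wedge\dots\wedge\psi_n$ gives the histogram of $n$ independent outcomes, of which the $j$-th equals $c$ with probability $\|Q_c\psi_j\|^2$.

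*Proof.* Expand the state as the sum of the vectors $Q_{c(1)}\psi_1\wedge\dots\wedge Q_{c(n)}\psi_n$. Each is a joint eigenvector of the $N(Q_c)$, with the histogram of $c(1),\dots,c(n)$ as its eigenvalues. By (1), these vectors are orthogonal and have squared norms $\prod_j\|Q_{c(j)}\psi_j\|^2$. ∎

### 5.2. Random Access to the Spectrum

**Definition 5.2** (Padded Spectrum). An array $y\in(\mathbb G\cup\{*\})^{n\times B}$ is a *padded spectrum* of $H$ if exactly $n$ entries differ from $*$, and these can be matched one-to-one with $\lambda_1,\dots,\lambda_n$ within distance $\varepsilon$.

In the next theorem only, we allow quantum random access gates. Such a gate swaps a qubit with a memory qubit whose address is held in a quantum register. The memory starts at zero and its addresses have length $\widetilde O(1)$. Sparse memories of this kind can be stored compactly [BLPS22].

**Theorem 5.3** (Time-Efficient Simulation). For a suitable $B=O(\log(n/\delta))$, let $\mathcal A$ use $T$ queries to an $n\times B$ array and $T'$ other gates. There is an algorithm with $\widetilde O(T/\varepsilon)$ queries to $U$ and $T'+\widetilde O(T/\varepsilon)$ gates whose output is within total variation distance $\delta$ of the output of $\mathcal A$ on a random padded spectrum of $H$.

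*Proof sketch.* Write $|o\rangle=n^{-1/2}\sum_\ell e_\ell$ for orthonormal location vectors $e_\ell$. By (3) and Lemma 5.1, each eigenvector lies in an independent uniformly random row $\ell$. A query rotates $e_\ell$ to the workbench, estimates the energies there, reads one entry, and undoes these steps. We take the locations to be Haar wavelets. A wavelet that covers $m$ rows holds at most $Bm$ particles and has overlap $m^{-1/2}$ with $e_\ell$. These two effects cancel in the cost of the rotation. Appendix B has the full proof. ∎

## 6. Applications

### 6.1. The $k$-Ground Energy Problem

**Theorem 6.1.** For $1\le k\le n$, the bounded-error query complexity of the $k$-ground energy problem is $\Theta(\sqrt{nk}/\varepsilon)$.

*Proof.* Apply Theorem 4.1 with $\delta=1/10$ to the algorithm of Fact 2.4 with error $1/10$. With probability at least $4/5$ we obtain the $k$ smallest entries of $y$. After sorting, they are within $\varepsilon$ of $\lambda_1,\dots,\lambda_k$. The lower bound is proved in Appendix D. ∎

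### 6.2. The $k$-Ground State Problem

**Theorem 6.2.** For $1\le k<n$ and any fixed target fidelity in $[2/3,1)$, the query complexity of the $k$-ground state problem is $\Theta(\sqrt{k(n-k)}/\varepsilon)$.

*Proof.* Put $F(\theta)=-\exp\!\big(i\pi\chi\big(\frac{\cos\theta-\mu+\varepsilon}{2\varepsilon}\big)\big)$. Then $\|F''\|_\infty=O(1/\varepsilon^2)$. The unitary $F[W]$ negates $\hat\varphi_j$ for $j\le k$ and fixes it for $j>k$. Group the terms of (2) by the set $S$ of cells that hold the first $k$ eigenvectors:
$$\Omega=\binom nk^{-1/2}\sum_{|S|=k}\pm\,(\Phi_k)_S\otimes(\varphi_{k+1}\wedge\dots\wedge\varphi_n)_{[n]\setminus S}.$$
These terms are orthogonal. On the term $S$, applying $F[W]$ to cell $i$ is the phase oracle for membership of $i$ in $S$, and it leaves the memory unchanged.

By Fact 2.4, $O(\sqrt{k(n-k)})$ calls find the smaller of $S$ and its complement with any fixed error $\gamma$. Swap the cells named by the resulting set $S$ into the output, in increasing order. The branches with a correct answer have total weight at least $1-\gamma$, and on them the output is exactly $\Phi_k$. Now apply Lemma 4.2 with a small constant $\delta$. The lower bound is proved in Appendix D. ∎

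### 6.3. Circuits with Few Qubits

**Theorem 6.3.** Both problems can be solved with error $\delta$ using $\widetilde O(\sqrt{nk}/\varepsilon)$ queries and one- and two-qubit gates, on $\widetilde O(k)$ qubits and in depth $\widetilde O(\sqrt{n/k}/\varepsilon)$. No random access gates are used.

A layer of such a circuit holds $\widetilde O(k)$ queries. By Theorem 6.1, the depth for the energy problem is therefore optimal for this width, up to logarithms.

The algorithm uses only the locations $o$ and $w$, and runs $E$ at precision $\varepsilon'=\varepsilon/3$. For a threshold $u$, let $p_j(u)$ be the probability that $E$ returns a value at most $u$ on $\phi_j$, and put $m(u)=\sum_jp_j(u)$. Let $P_0$ project onto the modes in $S_0$. Define the one-particle operators
$$Q=|w\rangle\langle w|\otimes\sum_{\nu\le u}E^\dagger M_\nu E,\qquad Z_1=I-2Q,\qquad Z_0=2P_0-I .$$
Let $R(t)$ be the rotation of the location with $R(t)|o\rangle=\cos t\,|o\rangle+\sin t\,|w\rangle$.

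> **Algorithm 1:** $\mathsf{FillLowModes}(U,k,\varepsilon,\delta)$
>
> 1. For energies, find $u$ with $m(u)\le2k$ and $m(u+\varepsilon')\ge k$ by binary search. For states, set $u=\mu$.
> 2. Set $L=\lceil\sqrt{n/k}\,\rceil$, $\omega=\pi/(4L)$ and $R=R(\omega)$.
> 3. Starting from $|S_0\rangle$, apply $\Gamma(Z_0R^\dagger Z_1R)$ a total of $L$ times.
> 4. For energies, apply $\Gamma(E_w)$ and measure the estimates on the workbench. Append $k$ copies of $u$ and return the $k$ smallest numbers in order.
> 5. For states, antisymmetrize the list of labels on the workbench and return it.

*Proof sketch.* Each particle performs its own amplitude amplification. Those well below the threshold reach the workbench. Those well above it never move by more than the angle $\omega$. At all times the expected number of displaced particles is $O(m(u)+n\omega^2)=O(k)$, so the memory has a short description. Hashing the labels into $\widetilde O(k)$ blocks lets us apply each rotation to all blocks in parallel. Appendix C has the full proof. ∎

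### 6.4. Detecting Degeneracy

**Theorem 6.4.** Suppose that either $H$ has a repeated eigenvalue or its eigenvalues are pairwise at least $4\varepsilon$ apart. The two cases can be distinguished with bounded error using $O(n^{2/3}/\varepsilon)$ queries.

*Proof.* In the first case, the list of Theorem 4.1 has two entries at distance less than $2\varepsilon$. In the second case it has none. A pair of entries that satisfies a given relation can be found with $O(n^{2/3})$ queries [Amb07, CE05]. ∎

## 7. Discussion

Under query access, the eigenvalues of an operator can be treated as the entries of a list. Upper bounds for lists transfer to spectra through an antisymmetric memory, and for the lowest $k$ energies and eigenvectors the resulting bounds are tight. We leave three questions open.

- Can the blanks in Theorem 5.3 be removed? It would suffice to simulate the singlet memory in polylogarithmic time per access.
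- Can the query bound of Theorem 6.1, which has no logarithms, be reached together with the gate and qubit counts of Theorem 6.3?
- Is there an analogue of Theorem 3.1 for several noncommuting oracles and properties invariant under simultaneous conjugation?

## Appendix A. Proof of the Smooth Substitution Lemma

Let $W$ range over the unitaries on a fixed space $\mathcal M$. Say that a family of operators $(X_W)$ has *cost* at most $C$ if
$$X_W-X_{W'}=A_W^\dagger\big((W-W')\otimes I\big)B_{W'}\quad\text{for all }W,W',$$
where $A_W$ and $B_W$ map into $\mathcal M\otimes\ell_2$ and have norm at most $\sqrt C$. This is the relative $\gamma_2$-norm of [Bel15]. It obeys the following rules.

- Constant families have cost $0$. The families $W$ and $W^{-1}$ have cost at most $1$, since $W^{-1}-W'^{-1}=-W^{-1}(W-W')W'^{-1}$.
- Adding a control or tensoring with an identity does not increase the cost.
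- Costs are subadditive over sums and convergent series. Take direct sums of the $A$'s and of the $B$'s.
- If $\|X_W\|\le x$ and $\|Y_W\|\le y$, then $\operatorname{cost}(XY)\le y\operatorname{cost}(X)+x\operatorname{cost}(Y)$. Indeed,
$$X_WY_W-X_{W'}Y_{W'}=(X_W-X_{W'})Y_{W'}+X_W(Y_W-Y_{W'}).$$

**Step 1: polynomials.** Let $G(\theta)=\sum_{|m|\le d}G_me^{im\theta}$. With $s,t$ ranging over $\{-2d,\dots,2d\}$, put
$$\mathcal T=\sum_{s,t}|s\rangle\langle t|\otimes I\otimes G_{s-t},\qquad Y=\sum_s|s\rangle\langle s|\otimes W^s\otimes I.$$
The operator $\mathcal T$ is a compression of multiplication by $G$, so $\|\mathcal T\|\le\|G\|_\infty$. The operator $Y$ is a product of $4d$ controlled calls to $W^{\pm1}$.

Let $|\alpha\rangle=\sum_{|s|\le2d}|s\rangle$ and $|\beta\rangle=(2d+1)^{-1}\sum_{|t|\le d}|t\rangle$. Then $\|\alpha\|\|\beta\|\le\sqrt2$ and
$$\langle\alpha|\,Y\mathcal TY^{-1}\,|\beta\rangle=\sum_{|m|\le d}W^m\otimes G_m=G[W].$$
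Hence $G[W]$ has cost at most $12d\|G\|_\infty$.

**Step 2: smooth functions.** The Jackson kernel of degree at most $d$ is even and nonnegative, with integral $1$ and second moment $O(d^{-2})$. By Taylor's theorem, convolving $F$ with it changes $F$ by $O(D^2/d^2)$ uniformly. Let $F_s$ be this convolution for $d=2^s\lceil D\rceil$. Then
$$F=F_0+\sum_{s\ge0}(F_{s+1}-F_s),\qquad\|F_0\|_\infty\le1,\qquad\|F_{s+1}-F_s\|_\infty=O(4^{-s}).$$
By Step 1, $F[W]$ has cost $O(D\sum_s2^s4^{-s})=O(D)$. By the product rule, the family of vectors $\tau_W$ has cost at most some $C=O(TD)$.

**Step 3: a transducer.** We drop the subscripts $W$ and $W'$, mark the latter by primes, and write $W$ for $W\otimes I$. For the family $\tau$, the operator $B$ is a vector $b$. Put $c=W^{-1}A\tau$. Then $\|b\|,\|c\|\le\sqrt C$ and
$$1-\langle\tau,\tau'\rangle=\langle\tau,\tau-\tau'\rangle=\langle c,b'\rangle-\langle Wc,W'b'\rangle .$$
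Exchanging $W$ with $W'$ and conjugating gives the same identity with $b$ and $c$ exchanged. Average the two identities, and put $p=(b+c)/2$ and $q=(b-c)/2$:
$$1-\langle\tau,\tau'\rangle=\langle p,p'\rangle-\langle q,q'\rangle-\langle Wp,W'p'\rangle+\langle Wq,W'q'\rangle .$$
With $v=p\oplus Wq$ and $O=W\oplus W^{-1}$, this reads
$$1+\langle Ov,O'v'\rangle=\langle\tau,\tau'\rangle+\langle v,v'\rangle,\qquad\|v\|^2\le C.$$
Fix a unit vector $\xi$. The families $\xi\oplus Ov$ and $\tau\oplus v$ have the same Gram matrix. After enlarging the space if necessary, one unitary $S$, independent of $W$, therefore maps the first family to the second.

**Step 4: an algorithm.** Following [BY23, BJY24], start from $\big(r^{-1/2}\sum_{t=1}^r|t\rangle\xi\big)\oplus0$. In round $t$, apply $O$ to the last summand. Then apply $S$ to the component $|t\rangle$ together with the last summand.

Had the last summand started as $v/\sqrt r$, the final state would be exactly $\big(r^{-1/2}\sum_t|t\rangle\tau\big)\oplus v/\sqrt r$. The actual final state is therefore within $2\sqrt{C/r}$ of $r^{-1/2}\sum_t|t\rangle\tau$. Take $r=\lceil4C/\delta^2\rceil$.

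Each intermediate state is a polynomial of bounded degree in the entries of $W$ and $W^\dagger$. These states span a finite-dimensional space, so a finite workspace suffices. ∎

## Appendix B. Proof of the Time-Efficient Simulation

### B.1. Two Operations on Fermionic Memory

**Lemma B.1.** Let $V$ be a circuit on $\mathbb C^X$. On sorted lists of at most $m$ labels, $\Gamma(V)$ can be applied to error $\eta$ using $m$ parallel controlled calls to $V$. The other gates have the size and depth stated in Fact 2.5.

*Proof.* Introduce dummy labels $d_1<\dots<d_m$ that come after all of $X$. Pad a list of length $r$ with $d_{r+1},\dots,d_m$. Antisymmetrize, apply $V$ to every register that does not hold a dummy, and undo the first two steps. ∎

The *set operations* on a stored set $S$ are the following:

- counting the particles at a location;
- converting between an occupied label and its rank at that location;
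- computing the sign of $c_m$;
- flipping the membership of a mode.

For distinct locations, write $J_{uv}=\sum_xc_{u,x}^\dagger c_{v,x}$. Given capacities $b_v$, let $\Pi_v$ project onto $N_v\le b_v$.

**Lemma B.2.** The operator $\Pi_uJ_{uv}\Pi_v/\sqrt{b_ub_v}$ has a block-encoding that uses $O(1)$ set operations and $\widetilde O(1)$ other gates.

*Proof.* Prepare a uniform superposition over $i\in[b_v]$. If $N_v>b_v$ or $i>N_v$, set a flag register to $v$. Otherwise leave the flag at $\mathrm{ok}$, replace $i$ by the $i$-th occupied label $x$ at $v$, and apply $c_{v,x}$. This implements an isometry
$$D_v=b_v^{-1/2}\sum_x|\mathrm{ok}\rangle|x\rangle\otimes c_{v,x}\Pi_v+(\text{terms with flag }v).$$
The flags $u$, $v$ and $\mathrm{ok}$ are orthogonal, so $D_u^\dagger D_v$ is the required operator. ∎

### B.2. Proof of Theorem 5.3

**Locations.** Take a complete binary tree with leaves $\ell\in[n]$, and place $o$ above its root. The locations are $w$, $o$ and the $n-1$ internal nodes. Let $n_v$ be the number of leaves below $v$, so that $n_o=n$. Define
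$$e_\ell=\sum_{v\text{ above }\ell}\sigma_{v,\ell}\,n_v^{-1/2}|v\rangle .$$
Here $\sigma_{o,\ell}=1$. For an internal node $v$, the sign $\sigma_{v,\ell}$ is $+1$ if $\ell$ lies in the left subtree and $-1$ otherwise. These are the columns of the Haar matrix. They are orthonormal, and
$$|v\rangle=n_v^{-1/2}\sum_{\ell\text{ below }v}\sigma_{v,\ell}\,e_\ell.\tag{4}$$

**The array.** The projectors $Q_{\ell,\nu}=e_\ell e_\ell^\dagger\otimes E^\dagger M_\nu E$, together with $|w\rangle\langle w|\otimes I$, form a measurement that preserves every $\mathcal H_j$. A joint eigenvalue of their number operators defines an array $y$. Its row $\ell$ lists each $\nu$ exactly $N(Q_{\ell,\nu})$ times, in increasing order, followed by blanks.

Apply Lemma 5.1 to (3). The workbench is empty, and each $j$ independently receives a uniformly random row and an estimate of $\lambda_j$. Some row has more than $B$ entries with probability at most $n/B!$. Some estimate is inaccurate with probability at most $n\eta$. Choose $B$ and $\eta$ so that these sum to at most $\delta^2/16$.

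Let $\mathcal G$ be the span of the joint eigenspaces in which $N_w=0$ and $y$ is a padded spectrum. For the analysis, replace $|S_0\rangle$ by its normalized projection onto $\mathcal G$. This changes the output distribution by at most $\delta/4$.

**A query.** Put
$$R_\ell(t)=\exp\!\big(t(|w\rangle e_\ell^\dagger-e_\ell\langle w|)\big)\otimes I,\qquad V_\ell=E_wR_\ell(\pi/2).$$
To answer the query $(\ell,s)$, first apply $\Gamma(V_\ell)$. Add the $s$-th smallest estimate on the workbench to the answer register, or a blank if there is none. Then apply $\Gamma(V_\ell)^\dagger$.

We have $V_\ell^\dagger(|w\rangle\langle w|\otimes M_\nu)V_\ell=Q_{\ell,\nu}$. So on the joint eigenspace of $y$, this procedure is exactly a query to $y$, and it leaves the memory unchanged. The output is therefore a mixture of runs of $\mathcal A$ on padded spectra. It remains to implement $\Gamma(V_\ell)$ on $\mathcal G$, controlled on $\ell$.

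**Storage.** Name the modes by binary strings, with location first and $w$ first among the locations. For every prefix $p$, store at address $p$ the number of modes of $S$ with prefix $p$, minus the same number for $S_0$. The all-zero memory then represents $S_0$, and the memory contents depend only on $S$.

The prefix counts of $S_0$ have a closed form. Each set operation thus follows $O(1)$ paths in the prefix tree. It takes $\widetilde O(1)$ gates and leaves no garbage.

**The rotation.** The generator of $\Gamma(R_\ell(t))$ is
$$A=\sum_{v\text{ above }\ell}\sigma_{v,\ell}\,n_v^{-1/2}(J_{wv}-J_{vw}).$$
Set $b_w=B$ and $b_v=Bn_v$. Obtain $\widetilde A$ from $A$ by replacing each $J_{uv}$ with $\Pi_uJ_{uv}\Pi_v$. By Lemma B.2, each of its terms has a block-encoding with normalization $n_v^{-1/2}\sqrt{B\cdot Bn_v}=B$. Their linear combination encodes $\widetilde A$ with normalization $2B(1+\log_2n)$. By Fact 2.3, $e^{\pi\widetilde A/2}$ takes $\widetilde O(1)$ gates.

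We claim that $e^{t\widetilde A}\psi=e^{tA}\psi$ for all $\psi\in\mathcal G$. Let $v$ lie above $\ell$. The span of $|w\rangle$ and the vectors $e_{\ell'}$ with $\ell'$ below $v$ is invariant under $R_\ell(t)$. It holds at most $Bn_v$ particles in $\psi$, and hence in $\psi(t)=e^{tA}\psi$. By (4) it contains $|v\rangle$, so $N_v\le b_v$ with certainty in $\psi(t)$. The same argument for the span of $|w\rangle$ and $e_\ell$ gives $N_w\le B$.

Let $\Pi$ be the product of $\Pi_w$ and the $\Pi_v$ with $v$ above $\ell$. We have shown that $\Pi\psi(t)=\psi(t)$ for all $t$. Differentiating gives $\Pi A\psi(t)=A\psi(t)$. On the range of $\Pi$ we have $\widetilde A=\Pi A$, because $J_{uv}$ raises only $N_u$. Therefore $\psi'(t)=\widetilde A\psi(t)$, which proves the claim.

**The estimation.** The workbench now holds at most $B$ labels. Move them into a sorted list using set operations. Their modes come first in the order, so $\Gamma(E_w)$ acts on this list as $\Gamma(E)$. Lemma B.1 implements it with $B$ calls to $E$.

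Each simulated query thus costs $\widetilde O(1/\varepsilon)$ queries and gates. Running the subroutines to error $O(\delta/T)$ completes the proof. ∎

## Appendix C. Proof of Theorem 6.3

Take $\eta=(\delta/n)^{c}$ for a large constant $c$.

### C.1. The Threshold

Running $E$ on half of a maximally entangled state gives a value at most $u$ with probability $m(u)/n$. Amplitude estimation [BHMT02] distinguishes $m(u)\le k$ from $m(u)\ge2k$ with error $\eta$, using $O(\sqrt{n/k}\log(1/\eta))$ calls. Barring errors, the answer "low" implies $m(u)\le2k$, and the answer "high" implies $m(u)\ge k$.

Declare $u=-1-\varepsilon'$ low and $u=1$ high. Binary search on the grid finds a low $u$ such that $u+\varepsilon'$ is high. Then
$$\lambda_k\le u+2\varepsilon',\tag{5}$$
since otherwise $m(u+\varepsilon')\le k-1+n\eta<k$.

In the state problem, $p_j(\mu)\ge1-\eta$ for $j\le k$ and $p_j(\mu)\le\eta$ for $j>k$. So in both problems $\sum_jp_j\le2k$, where $p_j=p_j(u)$.

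### C.2. One Particle

Let $V=(Z_0R^\dagger Z_1R)^L$ and $\psi_j=|o\rangle\phi_j$. All factors of $V$ preserve $\mathcal H_j$, and $P_0$ acts there as $\psi_j\psi_j^\dagger$. Put $g_j=Q|w\rangle\phi_j/\sqrt{p_j}$, or $g_j=0$ if $p_j=0$. A similar reduction to independent modes is used in [DLW26], with $\Theta(n)$ qubits.

**Lemma C.1.**

1. The component of $V\psi_j$ at location $w$ is $\sqrt{q_j}\,g_j$, where $1-O(1-p_j)\le q_j\le\frac{\pi^2}4p_j$.
2. $\|V\psi_j-\psi_j\|\le\frac\pi2\sqrt{p_j}$.
3. At every moment, including during the rotations, particle $j$ is within $\omega+\frac\pi2\sqrt{p_j}$ of $\psi_j$.

*Proof.* Drop the index $j$. The case $p=0$ is immediate. Otherwise write $s=R\psi=\sin\alpha\,g+\cos\alpha\,b$, where $b$ is a unit vector with $Qb=0$ and $\sin\alpha=\sqrt p\sin\omega$.

Concavity of the sine gives $\alpha\le\omega\sqrt p$, so $2L\alpha\le\frac\pi2\sqrt p$. The function $x\mapsto\arcsin(x\sin\omega)$ has derivative at most $\tan\omega$ on $[0,1]$, so $\omega-\alpha=O(\omega(1-p))$.

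The operator $G=RZ_0R^\dagger Z_1$ is the Grover iterate for $s$ and $Q$. It rotates the plane of $g$ and $b$ by $2\alpha$, and $V=R^\dagger G^LR$. Hence
$$G^Ls=\frac{\cos((2L+1)\alpha)}{\cos\alpha}\,s+\frac{\sin(2L\alpha)}{\cos\alpha}\,g .$$
The vector $R^\dagger s=\psi$ has no component at $w$, and $R^\dagger g$ has component $\cos\omega\,g$ there. So $\sqrt q=\cos\omega\sin(2L\alpha)/\cos\alpha$. The two bounds on $\alpha$ give item 1.

Just before or just after an application of $Z_1$, the state makes an angle of at most $2L\alpha$ with $s$, and so does $G^Ls$. Every intermediate state therefore has the form $R(t)\psi'$ with $0\le t\le\omega$ and $\|\psi'-\psi\|\le2L\alpha$. At the end, $t=0$. This gives items 2 and 3. ∎

### C.3. Correctness

**Energies.** By Lemma 5.1 and Lemma C.1, the measurement returns estimates $\nu_j\le u$ for the $j$ in a random set $J$. Particle $j$ yields a given value with at most $\pi^2/4$ times the probability that $E$ does on $\phi_j$. If $\lambda_j\le u-\varepsilon'$, then $q_j\ge1-O(\eta)$. So, except with probability $O(n\eta)$, all returned estimates are $\varepsilon'$-accurate and $J$ contains every $j$ with $\lambda_j\le u-\varepsilon'$.

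Put $y_j=\nu_j$ for $j\in J$ and $y_j=u$ otherwise. Then $|y_j-\min(\lambda_j,u)|\le\varepsilon'$ for every $j$. The algorithm returns the $k$ smallest $y_j$. Its $i$-th output is therefore within $\varepsilon'$ of $\min(\lambda_i,u)$. By (5), it is within $3\varepsilon'=\varepsilon$ of $\lambda_i$.

**States.** By Lemma C.1, $V\psi_j$ is within $O(\sqrt\eta)$ of $|w\rangle\phi_j$ for $j\le k$, and of $|o\rangle\phi_j$ for $j>k$. By (1), the memory is within $O(n\sqrt\eta)$ of the wedge product of these vectors. In that state the workbench is unentangled from the reservoir and holds $\phi_1\wedge\dots\wedge\phi_k$, written as a superposition of sorted lists. Fact 2.5 converts it to $\Phi_k$.

### C.4. The Circuit

We store only the deviation from $S_0$, in the spirit of [BCG14].

**Few labels are active.** Call a label $x$ *active* in $S$ if $S$ and $S_0$ differ at $(o,x)$ or $(w,x)$. Fix any moment of the ideal run. By Lemma 5.1 applied to $\{P_0,I-P_0\}$, the count $|S\setminus S_0|$ is a sum of independent bits. By Lemma C.1, its mean is at most
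$$\sum_j\big(\omega+\tfrac\pi2\sqrt{p_j}\big)^2\le2n\omega^2+\pi^2k<12k .$$
By the Chernoff bound, there is a power of two $K=O(k+\log(1/\eta))$ with $k\le K\le n$ such that $|S\setminus S_0|\le K$ except with probability $\eta$. Since $|S|=|S_0|$, at most $2K$ labels are then active.

**Blocks.** Write $x=(x',x'')$, where $x'$ consists of the first $\log_2K$ bits of the system index. Draw an $r$-wise independent hash function $h$ classically, and put $x$ in block $x'\oplus h(x'')$. Each of the $K$ blocks contains exactly $n/K$ labels of $X_0$.

Fix a set of at most $2K$ labels. The number of them in a given block is a sum of $r$-wise independent bits indexed by $x''$, with mean at most $2$. It reaches $r$ with probability at most $2^r/r!$. Choose $r=O(\log(n/\eta))$ so that $K2^r/r!\le\eta$.

Call $S$ *crowded* if some block has at least $r$ active labels. The ideal run does not depend on $h$. At every moment, the crowded part of its state therefore has norm at most $\sqrt{2\eta}$ in expectation over $h$.

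Each block stores the sorted list of its active labels with their two occupation bits, and has room for $r+2$ entries. This takes $\widetilde O(K)$ qubits in total. Set operations within a block take $\widetilde O(1)$ ordinary gates. Order the modes by block, then by label, then by location.

**Rotations.** The modes $(o,x)$ and $(w,x)$ are adjacent. So the generator $A=J_{wo}-J_{ow}$ of $\Gamma(R(t))$ is a sum of terms that act on separate blocks. Compress each term to the configurations of its block with at most $r$ active labels, and call the sum $\widetilde A$.

Such a configuration has at most $r$ particles at $w$ and at most $n/K+r$ at $o$. Use Lemma B.2 within the block, with a test of the number of active labels before and after. This encodes the compressed term with normalization $2\sqrt{r(n/K+r)}$. Since $\omega\le\sqrt{k/n}$ and $K\ge k$, the product of time and normalization is $O(r)$. Applying Fact 2.3 to all blocks in parallel implements $e^{\pm\omega\widetilde A}$ with $\widetilde O(K)$ gates and depth $\widetilde O(1)$.

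The operators $A$ and $\widetilde A$ agree on uncrowded configurations, and both have norm at most $n^2$. For the ideal state $\Psi$ before a rotation,
$$\|e^{\pm\omega\widetilde A}\Psi-e^{\pm\omega A}\Psi\|\le\int_0^\omega\|(\widetilde A-A)e^{\pm tA}\Psi\|\,dt .$$
The right side has expectation $O(n^2\sqrt\eta)$ over $h$.

**Reflections.** The operator $\Gamma(Z_0)$ is the sign $(-1)^{|S\setminus S_0|}$, which is a parity over the blocks.

For $\Gamma(Z_1)$, gather the at most $Kr$ workbench labels into one list, keeping their order. This map and its inverse are computed by sorting networks and prefix sums. It therefore has a garbage-free circuit of size $\widetilde O(K)$ and depth $\widetilde O(1)$. Moving a workbench mode to the front contributes a sign, namely the parity of the occupied reservoir modes before it. Prefix sums of the block counts, together with ranks inside the blocks, give all these signs.

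Now apply Lemma B.1 with the one-particle circuit $I-2\sum_{\nu\le u}E^\dagger M_\nu E$, and undo the gathering. The error is $O(\eta)$ plus a constant times the norms of the crowded parts of the ideal states before and after this step. Lines 4 and 5 of Algorithm 1 use the same gathering.

**Totals.** Each of the $L$ rounds has $\widetilde O(k/\varepsilon)$ gates and depth $\widetilde O(1/\varepsilon)$. The threshold search has $\widetilde O(\sqrt{n/k}/\varepsilon)$ gates. The total error, averaged over $h$, is $O(n^3\sqrt\eta)$ plus the error of the threshold search. Running each test of that search with error $\eta/\log(1/\varepsilon)$ makes the sum at most $\delta$. ∎

## Appendix D. Proofs of the Lower Bounds

We use the adversary argument of [Amb02]. For $S\subseteq[n]$ and $0<\gamma\le1/2$, let $H_S$ be diagonal with entries $h_i=-\gamma$ for $i\in S$ and $h_i=\gamma$ otherwise. Encode it by
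$$U_S=\bigoplus_{i=1}^n\begin{pmatrix}h_i&\sqrt{1-\gamma^2}\\ \sqrt{1-\gamma^2}&-h_i\end{pmatrix}.$$
The unitaries $U_S$ and $U_{S'}$ differ only in the blocks $i\in S\triangle S'$, by $2\gamma$ in norm. Let $\psi_S$ be the state of an algorithm before some query, and let $P_i$ project onto query index $i$. That query changes $\langle\psi_S,\psi_{S'}\rangle$ by at most
$$2\gamma\sum_{i\in S\triangle S'}\|P_i\psi_S\|\,\|P_i\psi_{S'}\|.\tag{6}$$
The inner product starts at $1$. If the algorithm distinguishes $S$ from $S'$ with probability $2/3$, its modulus ends at most $2\sqrt2/3$.

**Theorem 6.1.** Let $\gamma=2\varepsilon$ and $k'=\min(k,n/2)$. Draw $S$ uniformly among the sets of size $k'-1$, draw $i\notin S$ uniformly, and put $S'=S\cup\{i\}$. The $k'$-th energies of $H_S$ and $H_{S'}$ differ by $4\varepsilon$, so a correct algorithm distinguishes them.

Given $S$, the index $i$ is uniform over $n-k'+1$ values. Given $S'$, it is uniform over $k'$ values. By the Cauchy–Schwarz inequality, the expectation of (6) is at most $2\gamma/\sqrt{k'(n-k'+1)}$. Hence $\Omega(\sqrt{nk}/\varepsilon)$ queries are necessary.

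**Theorem 6.2.** Let $\gamma=\varepsilon$ and $\mu=0$. For $|S|=k$, measuring $\Phi_k$ in the computational basis reveals $S$. An output of fidelity at least $2/3$ therefore reveals $S$ with probability at least $2/3$.

Draw a uniformly random pair of $k$-sets $S,S'$ that differ by one exchange. Each of the two differing indices is uniform over $k$ values given one of the sets, and over $n-k$ values given the other. The expectation of (6) is thus at most $4\gamma/\sqrt{k(n-k)}$. Hence $\Omega(\sqrt{k(n-k)}/\varepsilon)$ queries are necessary. ∎
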